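\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\Tr}{Trace}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{On the Optimal Ranks of Sums in the Tensor Ring Format}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The standard way of adding $N$ tensors in the tensor ring format multiplies every rank by $N$. Mickelin and Karaman observed that one bond can instead be shared by all summands. We ask how much can be saved on the other bonds if the shared bond may grow by a factor $m$. The unfolding ranks allow all of them to shrink by the factor $m$ at once. We prove that in an exact representation they compete for a single budget: if the summands have a common rank vector and jointly injective cores, and bond $k$ shrinks by the factor $s_k$, then $\sum_k (s_k-1)\le m-1$. This holds over every field and for ranks of any size. For integers $m$ and $s_k$ the condition is also sufficient when $m!$ divides $N$. For jointly injective sums of tensor trains, including canonical decompositions with linearly independent factors, we determine how many summands fit into given ranks, up to an additive constant depending only on the order and the end rank. As an application, the subrank of the trace of a product of $d$ matrices of size $n\times n$ is at most $n+n(n-1)/(d-1)$, with equality for $n=d$. In particular, matrix multiplication has subrank at most $n(n+1)/2$, whereas its border subrank is $\lceil 3n^2/4\rceil$.
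\end{abstract}

\maketitle

\section{Introduction}
Low-rank tensor formats make it possible to compute with arrays that are too large to be stored entry by entry. Iterative solvers and time-stepping schemes in these formats repeatedly form sums, and the ranks of those sums govern the cost of the computation. In the tensor train format (TT-format), the smallest ranks of a sum are the ranks of its unfolding matrices \cite{oseledets}. For formats whose graph contains a cycle, no such description is available.

This paper concerns the tensor ring format (TR-format) \cite{zhao,mk}, in which a tensor of order $d$ is written as
\begin{equation}\label{eq:TR}
T(i_1,\ldots,i_d)=\Tr\bigl(G_1(i_1)\cdots G_d(i_d)\bigr),\qquad 1\le i_k\le n_k,
\end{equation}
with cores $G_k(i_k)$ of size $r_{k-1}\times r_k$ and $r_d=r_0$. We call $r=(r_0,\ldots,r_{d-1})$ the TR-rank of the representation, and the index of size $r_k$ its $k$th bond. Tensor trains are the case $r_0=1$.

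A sum of $N$ tensors of TR-rank $r$ can be represented with block diagonal cores, at TR-rank $Nr$. Mickelin and Karaman \cite[Sec.~3.2]{mk} showed that the summands may overlap on one bond, which gives the TR-rank
\begin{equation}\label{eq:MK}
(r_0,Nr_1,\ldots,Nr_{d-1}).
\end{equation}
They also used the end rank as a free parameter when converting from the canonical format \cite[Sec.~4.3.2]{mk}, and found experimentally that its choice can change the storage cost considerably. We study how much a larger end rank can buy.

\subsection{Prior work}
The addition in Eq.~\eqref{eq:MK} was extended to graphs with a Hamiltonian path by Ellwein and Venturi \cite{ev}. Batselier \cite{batselier} gave examples where rounding fails to recover minimal TR-ranks, and Jeannin, Chessari and von Delft \cite{jcd} compress sums of rings numerically. Minimal TR-ranks need not be unique \cite{yelim}, so an optimality result has to describe a trade-off between the bonds.

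The sum $\sum_{j=1}^N e_j^{\otimes d}$ has been studied in algebraic complexity and quantum information. The largest $N$ for which it has a given TR-rank is the \emph{subrank} of an iterated matrix multiplication tensor. If limits of representations are allowed, one obtains the \emph{border subrank}. When all bonds have size $n$, both are $n^{2-o(1)}$ for fixed $d$ \cite{strassen,vc}; see \cite{clvw} for applications to tensor networks. For $d=3$ the border subrank equals $\lceil 3n^2/4\rceil$ \cite{strassen,kmz}. For general $d$, Chang, Gesmundo and Zuiddam \cite{cgz} bound it by $\frac{d}{2(d-1)}n^2+O(d)$. To our knowledge these were also the best general upper bounds on the subrank itself, although its value for $d=3$, $n=2$ is known to be $2$ \cite{burgisser}.

Closest in form to our results is a theorem of Fox, Huang and Sudakov \cite[Thm.~1.2]{fhs}. They determine how large a fixed number of equally large induced matchings can be if they partition the edges of a graph, a problem going back to Ruzsa and Szemer\'edi \cite{rs}. The upper bound is a double count, and Kneser graphs attain it. Such graphs give representations of $\sum_j e_j^{\otimes 3}$ whose cores are matrix units (Remark~\ref{rem:FHS}).

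\subsection{Remaining challenges}
This leaves two questions.
\begin{itemize}
\item \textbf{Trade-off between the bonds:} Suppose that the end rank in Eq.~\eqref{eq:MK} is raised to $mr_0$ and the $k$th rank is lowered to $Nr_k/s_k$. Generically, the unfolding matrices give $s_k\le m$. Which factors $s_1,\ldots,s_{d-1}$ can be achieved together?
\item \textbf{General cores:} Arbitrary cores can exploit cancellation, and can mix the internal indices of different summands. Does this permit smaller ranks than placing the given cores in blocks?
\end{itemize}

\subsection{Contributions}
Our lower bounds concern exact representations of sums whose summands have a common TR-rank and are jointly injective (Def.~\ref{def:inj}). Joint injectivity is a generic condition once $n_k\ge Nr_{k-1}r_k$ for all $k$.
\begin{enumerate}
\item \textbf{A sharp trade-off:} We prove that
\[
\sum_{k=1}^{d-1}(s_k-1)\le m-1
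\]
for arbitrary cores and without any integrality assumption on $m$ or $s_k$ (Thm.~\ref{thm:main}). For integers $m,s_k$ and $m!\mid N$, a block construction attains the bound (Thm.~\ref{thm:sharp}).

\item \textbf{Tensor trains and the canonical format:} For $r_0=1$ we prove a refined inequality. It is also sufficient, for non-integer factors too, after discarding $d\cdot m!$ summands (Thm.~\ref{thm:TT}).

\item \textbf{Storage cost and subrank:} For a fixed number of generic summands with all ranks equal to $r$ and all mode sizes equal to some $n\ge2$, the storage cost of Eq.~\eqref{eq:MK} is optimal up to a factor $1+O(\log(2r)/d)$ as $d/\log(2r)\to\infty$ (Cor.~\ref{cor:storage}). The subrank of iterated $n\times n$ matrix multiplication of order $d$ is at most $n+n(n-1)/(d-1)$. This improves the leading term of the bounds of \cite{kmz,cgz}, for the exact subrank, by the factor $d/2$. For rectangular matrices we determine the subrank up to an additive constant depending only on $d$ and the smallest bond (Cor.~\ref{cor:subrank}).
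\end{enumerate}

Sec.~\ref{sec:lower} proves the lower bounds, Sec.~\ref{sec:upper} gives the constructions, and Sec.~\ref{sec:appl} contains the applications.

\subsection{Notation}
Throughout, $\F$ is a field, $d\ge2$, and bond indices are taken modulo $d$. The summands $T^1,\ldots,T^N$ have cores $G_k^j$ and a common TR-rank $r$. A representation of $T=T^1+\cdots+T^N$ has cores $H_k$ and TR-rank $R=(R_0,\ldots,R_{d-1})$. Its storage cost is $\sum_k n_kR_{k-1}R_k$. Over an infinite field, ``generic'' means outside a proper algebraic subset of the space of cores. We write $\otimes_{\mathrm K}$ for the Kronecker product.

Let $\psi:(0,\infty)\to[1,\infty)$ be the piecewise linear function that interpolates $1/x$ at the points $1,\frac12,\frac13,\ldots$ and equals $1$ for $x\ge1$. Thus
\begin{equation}\label{eq:psi}
\psi(x)=2s+1-s(s+1)x\qquad\text{for }\tfrac1{s+1}\le x\le\tfrac1s,\quad s=0,1,2,\ldots,
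\end{equation}
where $1/0=\infty$. By convexity, $\psi(x)\ge 1/x$.

\section{A lower bound on the ranks of a sum}\label{sec:lower}
We state the bound in Sec.~\ref{sec:negative}. Sec.~\ref{sec:regular} puts spaces of matrices in general position, Sec.~\ref{sec:onebond} estimates the effect of a single bond, and Sec.~\ref{sec:proof} adds these estimates around the ring.

\subsection{Negative result}\label{sec:negative}
Some assumption is needed to rule out sums such as $T^1+T^1$.

\begin{definition}\label{def:inj}
The summands are \emph{jointly injective} if, for each $k$, the tuples $(G_k^1(i),\ldots,G_k^N(i))$, $1\le i\le n_k$, span the space $\mathbb M_k:=(\F^{r_{k-1}\times r_k})^N$.
\end{definition}

For a canonical decomposition $\sum_j v_1^j\otimes\cdots\otimes v_d^j$, this says that $v_k^1,\ldots,v_k^N$ are linearly independent for each $k$. Small mode sizes are treated in Sec.~\ref{sec:storage} by merging adjacent modes.

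\begin{theorem}\label{thm:main}
Let $T$ be a sum of $N$ jointly injective tensors of TR-rank $r$. If $T$ has a representation of TR-rank $R$, then for every nonempty $I\subseteq\{1,\ldots,d-1\}$,
\begin{equation}\label{eq:main}
\sum_{k\in I}\left(\frac{Nr_k}{R_k}-1\right)\le\frac{R_0}{r_0}-1 .
\end{equation}
If $r_0=1$, then also
\begin{equation}\label{eq:refined}
\sum_{k=1}^{d-1}\left(\psi\Bigl(\frac{R_k}{Nr_k}\Bigr)-1\right)\le R_0-1 .
\end{equation}
\end{theorem}

For $I=\{k\}$, Eq.~\eqref{eq:main} is the unfolding bound $R_0R_k\ge Nr_0r_k$. Since the trace is invariant under cyclic shifts, any bond can take the role of bond $0$.

The proof follows the spaces spanned by the partial products $H_1(i_1)\cdots H_k(i_k)$. All these matrices have $R_0$ rows, and multiplication from the right preserves the vanishing of a row. Counting leading zero rows therefore gives a quantity between $0$ and $R_0$ that cannot decrease along the ring. We show that each compressed bond forces it to increase.

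\subsection{Spaces of matrices in general position}\label{sec:regular}
Let $\mathcal P\subseteq\F^{A\times B}$ be a subspace. For $0\le c\le A$, let $\mathcal P_c$ consist of the matrices in $\mathcal P$ whose first $c$ rows vanish. For $1\le c\le A$, let $L_c(\mathcal P)\subseteq\F^B$ consist of the $c$th rows of the matrices in $\mathcal P_{c-1}$. Then
\begin{equation}\label{eq:echelon}
\dim\mathcal P_c=\sum_{e=c+1}^{A}\dim L_e(\mathcal P).
\end{equation}

\begin{definition}
The space $\mathcal P$ is \emph{regular} if
\begin{itemize}
\item[(R1)] for $1\le c\le A$, all rows of all matrices in $\mathcal P_c$ lie in $L_c(\mathcal P)$;
\item[(R2)] for $0\le c<A$, any $c$ vectors in $L_{c+1}(\mathcal P)$ are the first $c$ rows of some matrix in $\mathcal P$.
\end{itemize}
\end{definition}

By (R1), a regular space has $L_1(\mathcal P)\supseteq\cdots\supseteq L_A(\mathcal P)$. The next lemma uses the classical argument about elements of maximal rank in a space of linear maps, going back to Flanders \cite{flanders}.

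\begin{lemma}\label{lem:regular}
Let $\F$ be infinite. Given finitely many spaces $\mathcal P$ of matrices with $A$ rows, there is a $g\in\mathrm{GL}_A(\F)$ such that all the spaces $g\mathcal P$ are regular.
\end{lemma}

\begin{proof}
For $\Gamma\in\F^{c\times A}$, let $f_\Gamma$ be the map $M\mapsto\Gamma M$ on $\mathcal P$. Its rank is maximal for $\Gamma$ in a nonempty Zariski open set. We can therefore choose an invertible $g$ whose first $c$ rows attain this maximum, for every $c$ and every $\mathcal P$. After replacing $\mathcal P$ by $g\mathcal P$, the maximum is attained at $\Gamma=[\,I_c\ \ 0\,]$, where $\ker f_\Gamma=\mathcal P_c$.

We claim that $\Gamma'M\in\operatorname{im}f_\Gamma$ for all $M\in\mathcal P_c$ and $\Gamma'\in\F^{c\times A}$. Suppose not, and let $\Gamma M_1,\ldots,\Gamma M_\rho$ be a basis of $\operatorname{im}f_\Gamma$, with $M_i\in\mathcal P$. The matrices
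\[
(\Gamma+z\Gamma')M_1,\ \ldots,\ (\Gamma+z\Gamma')M_\rho,\ \Gamma'M
\]
are independent for $z=0$, and hence for some $z\neq0$. Since $(\Gamma+z\Gamma')M=z\Gamma'M$, this gives $\rank f_{\Gamma+z\Gamma'}>\rho$, a contradiction.

Let $W$ be the span of all rows of all matrices in $\mathcal P_c$. The products $\Gamma'M$ span the space of matrices with $c$ rows, all in $W$. Thus any $c$ vectors in $W$ are the first $c$ rows of a matrix in $\mathcal P$. Taking the first $c-1$ of them to be zero gives (R1), and the inclusion $L_{c+1}(\mathcal P)\subseteq W$ gives (R2).
\end{proof}

\subsection{The effect of one bond}\label{sec:onebond}
Let $\mathcal S\subseteq\F^{A\times B}$ be a subspace, and let
\[
t:\mathcal S\to E=E_1\oplus\cdots\oplus E_w,\qquad \dim E_u=a,
\]
be a linear surjection. Write $\pr_u$ for the projection onto $E_u$, and put
\begin{equation}\label{eq:spaces}
\mathcal K=\ker t,\qquad\mathcal P^u=t^{-1}(E_u),\qquad\mathcal Q^u=\ker(\pr_u\circ\,t).
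\end{equation}
The spaces $F_c=t(\mathcal S_c)$ form a decreasing chain from $F_0=E$ to $F_A=0$. This chain need not respect the decomposition of $E$. We measure this by comparing
\begin{equation}\label{eq:pq}
p_u=\sum_{c=0}^{A-1}\dim(F_c\cap E_u)\qquad\text{and}\qquad q_u=\sum_{c=0}^{A-1}\dim\pr_u(F_c).
\end{equation}

\begin{lemma}\label{lem:bond}
Suppose that $\mathcal S$ and the spaces in Eq.~\eqref{eq:spaces} are regular. Then there are integers $0\le\lambda_b\le\Lambda_b\le A$, for $1\le b\le B$, whose differences $\ell_b=\Lambda_b-\lambda_b$ satisfy $\sum_b\ell_b=wa$ and
\begin{align}
\sum_{u=1}^w p_u&\le\sum_{b=1}^B\lambda_b\ell_b+\frac{wa(a+1)}2,\label{eq:p}\\
\sum_{u=1}^w q_u&\ge\sum_{b=1}^B\Lambda_b\ell_b-\frac{wa(a-1)}2.\label{eq:q}
\end{align}
\end{lemma}

\begin{proof}
Put $U_c=L_c(\mathcal S)$ and $V_c=L_c(\mathcal K)\subseteq U_c$. These form two decreasing chains in $\F^B$. Any two chains of subspaces have a common adapted basis, so there are a basis $v_1,\ldots,v_B$ and integers $0\le\lambda_b\le\Lambda_b\le A$ with
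\[
U_c=\operatorname{span}\{v_b:\Lambda_b\ge c\},\qquad V_c=\operatorname{span}\{v_b:\lambda_b\ge c\},\qquad 1\le c\le A.
\]
Eq.~\eqref{eq:echelon} gives $\sum_b\ell_b=\dim\mathcal S-\dim\mathcal K=wa$.

\smallskip
\emph{Proof of Eq.~\eqref{eq:p}.} Let $f_u(c)=\dim(F_c\cap E_u)$. Since $F_c\cap E_u=t(\mathcal P^u_c)$, we have $f_u(c)=\dim\mathcal P^u_c-\dim\mathcal K_c$. Fix $1\le c<A$, and let $J_c$ be the set of $u$ with $f_u(c)=f_u(c-1)$. By Eq.~\eqref{eq:echelon}, each $u\in J_c$ has $L_c(\mathcal P^u)=V_c$. Consider
\[
\mathcal B=\{M\in\mathcal S_c:\text{ all rows of }M\text{ lie in }V_c\}.
\]
By (R1), $\mathcal B$ contains $\mathcal K_c$, and contains $\mathcal P_c^u$ for every $u\in J_c$. Hence $t(\mathcal B)$ contains the direct sum of the spaces $F_c\cap E_u$ with $u\in J_c$. On the other hand, $L_e(\mathcal B)\subseteq U_e\cap V_c$, so
\[
\dim\mathcal B\le\sum_{e>c}\dim(U_e\cap V_c)=\sum_{b:\,\lambda_b\ge c}(\Lambda_b-c),
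\qquad
\dim\mathcal K_c=\sum_{b:\,\lambda_b\ge c}(\lambda_b-c).
\]
It follows that
\[
\sum_{u\in J_c}f_u(c)\le\dim t(\mathcal B)=\dim\mathcal B-\dim\mathcal K_c\le\sum_{b:\,\lambda_b\ge c}\ell_b .
\]
Summed over $c$, these terms contribute at most $\sum_b\lambda_b\ell_b$ to $\sum_up_u$. For a fixed $u$, the remaining terms of $p_u$ are $f_u(0)$ and those $f_u(c)$ with $f_u(c)<f_u(c-1)$. They are distinct integers between $0$ and $a$, so their sum is at most $a(a+1)/2$. This proves Eq.~\eqref{eq:p}.

\smallskip
\emph{Proof of Eq.~\eqref{eq:q}.} Let $h_u(c)=a-\dim\pr_u(F_c)$, and note that $\dim\pr_u(F_c)=\dim\mathcal S_c-\dim\mathcal Q^u_c$. Fix $0\le c<A$, and let $J_c'$ be the set of $u$ with $h_u(c)=h_u(c+1)$. By Eq.~\eqref{eq:echelon}, each $u\in J_c'$ has $L_{c+1}(\mathcal Q^u)=U_{c+1}$.

Let $\theta$ be the linear map that takes the first $c$ rows of a matrix and reduces them modulo $U_{c+1}$. Put $\mathcal C=\mathcal S\cap\ker\theta$. If $M\in\mathcal C$ and $u\in J_c'$, then by (R2) some $M'\in\mathcal Q^u$ has the same first $c$ rows as $M$. Therefore
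\[
\pr_u(t(M))=\pr_u(t(M-M'))\in\pr_u(F_c).
\]
As this holds for all $u\in J_c'$, we obtain
\[
\sum_{u\in J_c'}h_u(c)\le\dim E/t(\mathcal C)=\dim\mathcal S/(\mathcal C+\mathcal K)=\dim\theta(\mathcal S)-\dim\theta(\mathcal K).
\]
The first $c$ rows of the matrices in $\mathcal S$ form a space of dimension $\sum_{e\le c}\dim U_e$. By (R2), it contains every block with rows in $U_{c+1}$. Thus
\[
\dim\theta(\mathcal S)=\sum_{e\le c}\dim U_e-c\dim U_{c+1}=\sum_{b:\,\Lambda_b\le c}\Lambda_b .
\]
For $e\le c$, the space $L_e(\theta(\mathcal K))$ contains the image of $V_e$ modulo $U_{c+1}$. Thus
\[
\dim\theta(\mathcal K)\ge\sum_{e\le c}\dim\bigl((V_e+U_{c+1})/U_{c+1}\bigr)=\sum_{b:\,\Lambda_b\le c}\lambda_b .
\]
Together these give $\sum_{u\in J_c'}h_u(c)\le\sum_{b:\,\Lambda_b\le c}\ell_b$, and the right hand sides sum over $0\le c<A$ to $\sum_b(A-\Lambda_b)\ell_b$. For a fixed $u$, the remaining values $h_u(c)$ satisfy $h_u(c)<h_u(c+1)\le a$. They are therefore distinct integers between $0$ and $a-1$. Consequently
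\[
\sum_u(aA-q_u)=\sum_u\sum_{c=0}^{A-1}h_u(c)\le\sum_b(A-\Lambda_b)\ell_b+\frac{wa(a-1)}2 .
\]
Since $\sum_b\ell_b=wa$, this is Eq.~\eqref{eq:q}.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}}\label{sec:proof}
The hypotheses are preserved by field extensions, so we may assume that $\F$ is infinite. Put $A=R_0$ and $a=r_0$.

\smallskip
\emph{Step 1: partial products.} For each $k$, choose values of $i$ for which the tuples $(G_k^j(i))_j$ form a basis of $\mathbb M_k$. Let $\phi_k:\mathbb M_k\to\F^{R_{k-1}\times R_k}$ be the linear map that sends these tuples to the corresponding matrices $H_k(i)$. By multilinearity,
\begin{equation}\label{eq:universal}
\Tr\bigl(\phi_1(X_1)\cdots\phi_d(X_d)\bigr)=\sum_{j=1}^N\Tr\bigl(X_1^j\cdots X_d^j\bigr)
\end{equation}
for all $X_k=(X_k^1,\ldots,X_k^N)\in\mathbb M_k$.

For $1\le k\le d-1$, let $\mathcal S^{(k)}\subseteq\F^{A\times R_k}$ be the span of the products $\phi_1(X_1)\cdots\phi_k(X_k)$. Define a linear map $t_k:\mathcal S^{(k)}\to(\F^{a\times r_k})^N$ by
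\[
t_k\bigl(\phi_1(X_1)\cdots\phi_k(X_k)\bigr)=\bigl(X_1^j\cdots X_k^j\bigr)_{j=1}^N .
\]
To see that it is well defined, suppose that a linear combination of the products on the left vanishes. By Eq.~\eqref{eq:universal}, the same combination $(Y^j)_j$ of the tuples on the right satisfies $\sum_j\Tr(Y^jX_{k+1}^j\cdots X_d^j)=0$ for all $X_{k+1},\ldots,X_d$. Choosing matrix units shows that every $Y^j$ is zero. Matrix units also show that $t_k$ is surjective.

Split the target of $t_k$ into its $w_k=Nr_k$ columns. These are indexed by pairs $u=(j,\alpha)$ with $1\le\alpha\le r_k$, and each is a copy of $\F^a$. This is the setting of Sec.~\ref{sec:onebond}, with $B=R_k$.

Replacing $\phi_1$ by $g\phi_1$ and $\phi_d$ by $\phi_dg^{-1}$ preserves Eq.~\eqref{eq:universal}. It multiplies $\mathcal S^{(k)}$ and the associated spaces in Eq.~\eqref{eq:spaces} from the left by $g$. By Lemma~\ref{lem:regular}, we may assume that all of them are regular, for every $k$. Lemma~\ref{lem:bond} then applies at each bond. We mark the resulting objects with the index $k$, and put
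\[
x_k=\frac1{w_ka}\sum_b\lambda_{k,b}\ell_{k,b},\qquad y_k=\frac1{w_ka}\sum_b\Lambda_{k,b}\ell_{k,b}.
\]
Then
\begin{equation}\label{eq:xy}
0\le x_k\le y_k\le A,\qquad y_k-x_k=\frac1{w_ka}\sum_{b=1}^{R_k}\ell_{k,b}^2 .
\end{equation}

\smallskip
\emph{Step 2: comparing two bonds.} Let $1\le k<k'\le d-1$. Fix a summand $j$ and column indices $\alpha\le r_k$, $\beta\le r_{k'}$. Choose $X_{k+1},\ldots,X_{k'}$ whose componentwise product is $e_\alpha e_\beta^T$ in component $j$ and zero in the other components. Put $\Phi=\phi_{k+1}(X_{k+1})\cdots\phi_{k'}(X_{k'})$.

If $M\in\mathcal S^{(k)}_c$, then $M\Phi\in\mathcal S^{(k')}_c$. Moreover, column $(j,\beta)$ of $t_{k'}(M\Phi)$ equals column $(j,\alpha)$ of $t_k(M)$, and all its other columns vanish. As subspaces of $\F^a$, we therefore have
\[
\pr_{(j,\alpha)}\bigl(F^{(k)}_c\bigr)\subseteq F_c^{(k')}\cap E_{(j,\beta)} .
\]
Summing dimensions over $c$ gives $q_{k,(j,\alpha)}\le p_{k',(j,\beta)}$. Average this over $j$, $\alpha$ and $\beta$, and apply Lemma~\ref{lem:bond}:
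\[
ay_k-\frac{a(a-1)}2\le\frac1{w_k}\sum_uq_{k,u}\le\frac1{w_{k'}}\sum_up_{k',u}\le ax_{k'}+\frac{a(a+1)}2 .
\]
In other words,
\begin{equation}\label{eq:step}
y_k\le x_{k'}+a\qquad\text{whenever }k<k'.
\end{equation}

\smallskip
\emph{Step 3: summing around the ring.} Apply Eq.~\eqref{eq:step} to consecutive elements of $I$. Use $x_k\ge0$ for the first element and $y_k\le A$ for the last. This gives
\begin{equation}\label{eq:telescope}
\sum_{k\in I}(y_k-x_k)\le A+(|I|-1)a .
\end{equation}
The $R_k$ numbers $\ell_{k,b}$ sum to $w_ka$. By Eq.~\eqref{eq:xy} and the Cauchy--Schwarz inequality, $y_k-x_k\ge w_ka/R_k$. Dividing Eq.~\eqref{eq:telescope} by $a$ proves Eq.~\eqref{eq:main}.

Now let $a=1$. For every integer $s$ we have $(\ell_{k,b}-s)(\ell_{k,b}-s-1)\ge0$, and summing over $b$ gives
\[
\sum_b\ell_{k,b}^2\ge(2s+1)w_k-s(s+1)R_k .
\]
By Eqs.~\eqref{eq:psi} and \eqref{eq:xy}, $y_k-x_k\ge\psi(R_k/w_k)$. Eq.~\eqref{eq:telescope} with $I=\{1,\ldots,d-1\}$ now proves Eq.~\eqref{eq:refined}. \qed

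\section{Addition with shared bonds}\label{sec:upper}
We next show that the bounds are attained by placing the given cores in blocks. Sec.~\ref{sec:labels} describes the placements that produce the correct sum. Sec.~\ref{sec:perm} treats integer compression factors, and Sec.~\ref{sec:TT} treats general ones.

\subsection{Labellings}\label{sec:labels}
A \emph{labelling} of size $(\rho_0,\ldots,\rho_{d-1})$ assigns to every summand $j$ a label $\chi_k(j)\in\{1,\ldots,\rho_k\}$ at each bond $k$. Summands with the same label will share a block of that bond. Call a sequence $(j_1,\ldots,j_d)$ \emph{closed} if $\chi_k(j_k)=\chi_k(j_{k+1})$ for $k=1,\ldots,d$, where $j_{d+1}=j_1$ and $\chi_d=\chi_0$. The labelling is \emph{separating} if every closed sequence is constant.

\begin{algorithm}
\caption{Addition with shared bonds}\label{alg:add}
\begin{algorithmic}[1]
\Require{Cores $G_k^j$ of $T^1,\ldots,T^N$ with TR-rank $r$; a separating labelling $\chi$ of size $\rho$.}
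\Ensure{Cores $H_k$ of $T^1+\cdots+T^N$ with TR-rank $(\rho_0r_0,\ldots,\rho_{d-1}r_{d-1})$.}
\For{$k=1:d$ and $i=1:n_k$}
\State $H_k(i)=\sum_{j=1}^N\bigl(e_{\chi_{k-1}(j)}e_{\chi_k(j)}^T\bigr)\otimes_{\mathrm K}G_k^j(i)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:add}
The cores returned by Alg.~\ref{alg:add} represent $T^1+\cdots+T^N$.
\end{lemma}

\begin{proof}
Expanding $\Tr(H_1(i_1)\cdots H_d(i_d))$ gives the sum of $\Tr(G_1^{j_1}(i_1)\cdots G_d^{j_d}(i_d))$ over all closed sequences. These are exactly the constant sequences.
\end{proof}

Eq.~\eqref{eq:MK} is the case where $\chi_0$ is constant and the other $\chi_k$ are injective. The idea behind it also combines labellings.

\begin{lemma}\label{lem:union}
Consider separating labellings of disjoint sets of summands. Suppose that different sets use disjoint labels at the bonds $1,\ldots,d-1$, while labels at bond $0$ may be shared. Then the union is separating.
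\end{lemma}

\begin{proof}
The conditions at the bonds $1,\ldots,d-1$ keep a closed sequence within one set.
\end{proof}

\subsection{Integer compression factors}\label{sec:perm}
The following labelling comes from a factorization property of subgroups, in the spirit of the triple product property of Cohn and Umans \cite{cu}.

\begin{lemma}\label{lem:perm}
Let $m,s_1,\ldots,s_{d-1}$ be positive integers with $\sum_k(s_k-1)\le m-1$. Then $m!$ summands have a separating labelling of size $(m,m!/s_1,\ldots,m!/s_{d-1})$.
\end{lemma}

\begin{proof}
Index the summands by the permutations $\sigma$ of $\{0,\ldots,m-1\}$. Choose disjoint sets $B_k\subseteq\{1,\ldots,m-1\}$ with $|B_k|=s_k-1$. Let $C_k$ be the group of order $s_k$ generated by a cycle on $B_k\cup\{0\}$. Use the labels
\[
\chi_0(\sigma)=\sigma(0),\qquad\chi_k(\sigma)=\sigma C_k\quad(1\le k\le d-1).
\]
A closed sequence has $\sigma_{k+1}=\sigma_k\gamma_k$ with $\gamma_k\in C_k$ for $k<d$, and $\sigma_d(0)=\sigma_1(0)$. Hence $\gamma_1\cdots\gamma_{d-1}$ fixes $0$. Suppose that some $\gamma_k$ is not the identity, and take the largest such $k$. Then $\gamma_k(0)\in B_k$, and this point is fixed by $\gamma_1,\ldots,\gamma_{k-1}$. So the product moves $0$, a contradiction.
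\end{proof}

\begin{theorem}\label{thm:sharp}
Let $m,s_1,\ldots,s_{d-1}$ be positive integers with $\sum_k(s_k-1)\le m-1$, and let $m!$ divide $N$. Then every sum of $N$ tensors of TR-rank $r$ has a representation of TR-rank
\[
\Bigl(mr_0,\frac{Nr_1}{s_1},\ldots,\frac{Nr_{d-1}}{s_{d-1}}\Bigr).
\]
If $\sum_k(s_k-1)=m-1$ and the summands are jointly injective, then this TR-rank is minimal in the elementwise order.
\end{theorem}

\begin{proof}
Combine $N/m!$ copies of the labelling in Lemma~\ref{lem:perm} using Lemma~\ref{lem:union}, and apply Alg.~\ref{alg:add}. If $\sum_k(s_k-1)=m-1$, then Eq.~\eqref{eq:main} with $I=\{1,\ldots,d-1\}$ is an equality, and lowering any of the ranks would violate it.
\end{proof}

\begin{remark}\label{rem:FHS}
For $d=3$, regard summand $j$ as an edge between the vertices $\chi_1(j)$ and $\chi_2(j)$ of a bipartite graph. The labelling is separating exactly when these edges are distinct and each level set of $\chi_0$ is an induced matching. For $d=3$, all $r_k=1$ and $R_1=R_2$, the bound in Eq.~\eqref{eq:refined} agrees numerically with that of \cite[Thm.~1.2]{fhs}. Thm.~\ref{thm:main} extends their bound from graphs to arbitrary cores, and to rings of any length and rank. Lemma~\ref{lem:perm} plays the role of their Kneser graphs.
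\end{remark}

\subsection{Tensor trains and the canonical format}\label{sec:TT}
Mixing labellings of different types gives a converse to Eq.~\eqref{eq:refined}.

\begin{theorem}\label{thm:TT}
Let $r_0=1$, let $R$ be a vector of positive integers, and let $N^*$ be the largest real number $N$ satisfying Eq.~\eqref{eq:refined}.
\begin{enumerate}
\item Every sum of at most $N^*-d\cdot R_0!$ tensors of TR-rank $r$ has a representation of TR-rank $R$.
\item No jointly injective sum of more than $N^*$ such tensors has one.
\end{enumerate}
\end{theorem}

\begin{proof}
The left hand side of Eq.~\eqref{eq:refined} is continuous, nondecreasing and unbounded in $N$, and vanishes for small $N$. So $N^*$ exists, and (2) follows from Thm.~\ref{thm:main}.

For (1), put $m=R_0$, $\xi_k=R_k/(N^*r_k)$ and $\tau_k=\psi(\xi_k)$. The point $\tau$ lies in the polytope
\[
\Bigl\{s\in\mathbb R^{d-1}:\ \lfloor\tau_k\rfloor\le s_k\le\lceil\tau_k\rceil,\ \ \sum_k(s_k-1)\le m-1\Bigr\}.
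\]
Its vertices are integral. Indeed, at a vertex either every coordinate is at one of its bounds, or all but one are and the last constraint is an equality. By Carath\'eodory's theorem, $\tau=\sum_i\omega_is^{(i)}$ is a convex combination of at most $d$ vertices.

Each $s_k^{(i)}$ is $\lfloor\tau_k\rfloor$ or $\lceil\tau_k\rceil$, and $\psi$ is linear between the reciprocals of these two integers. Hence
\[
\sum_i\frac{\omega_i}{s_k^{(i)}}=\min(\xi_k,1)\le\xi_k .
\]
For each $i$, take $\lfloor\omega_iN^*/m!\rfloor$ copies of the labelling in Lemma~\ref{lem:perm} with factors $s^{(i)}$, and combine all of them by Lemma~\ref{lem:union}. The result covers at least $N^*-d\cdot m!$ summands. It uses $m$ labels at bond $0$, and at most $N^*\xi_k=R_k/r_k$ labels at bond $k$. Apply Alg.~\ref{alg:add} and pad the cores with zeros.
\end{proof}

With all $r_k=1$, Thm.~\ref{thm:TT} describes the conversion of a canonical decomposition with linearly independent factors into the TR-format. For fixed order and end rank, Alg.~\ref{alg:add} is optimal for this task up to a bounded number of summands.

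\section{Applications}\label{sec:appl}

\subsection{Equal ranks and storage cost}\label{sec:storage}
In this subsection, all ranks of the summands equal a single number $r$.

\begin{corollary}\label{cor:equal}
If a jointly injective sum of $N$ tensors has a representation with all ranks at most $\alpha r$, then
\begin{equation}\label{eq:equal}
N\le\alpha+\frac{\alpha(\alpha-1)}{d-1}.
\end{equation}
For even $N$, such a sum has a representation with all ranks $Nr/2$ if and only if $N\ge2d$.
\end{corollary}

\begin{proof}
Eq.~\eqref{eq:main} gives $(d-1)(N/\alpha-1)\le\alpha-1$, which is Eq.~\eqref{eq:equal}. For $\alpha=N/2$ it says that $N\ge2d$.

Conversely, let $\nu=N/2\ge d$. Index the summands by $(x,y)\in(\mathbb Z/\nu)\times\{0,1\}$, and put $\chi_k(x,y)=x+ky$ for $0\le k\le d-1$. Let $(x_k,y_k)_{k=1}^d$ be a closed sequence, with label $z_k$ at bond $k$. Then $z_k-z_{k-1}=y_k$ for $1\le k\le d-1$, and $z_{d-1}-z_0=(d-1)y_d$. So
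\[
y_1+\cdots+y_{d-1}\equiv(d-1)y_d\pmod\nu .
\]
Both sides lie between $0$ and $d-1<\nu$, so they are equal. This forces all $y_k$ to agree, and then all $x_k$ agree. The labelling is therefore separating.
\end{proof}

For two summands, Eq.~\eqref{eq:equal} shows that some rank is at least $(2-2/d)r$. The unfolding matrices give only $\sqrt2\,r$. The next result bounds the total storage cost, and also covers small mode sizes.

\begin{corollary}\label{cor:storage}
Let $\F$ be infinite, $N\ge2$, and all $n_k=n\ge2$. Put $K=1$ if $n\ge Nr^2$, and $K=\lceil\log_2(Nr)\rceil+\lceil\log_2r\rceil$ otherwise. Assume that $D=\lfloor d/K\rfloor\ge2$. For generic summands, every TR-representation of their sum has storage cost at least
\[
e^{-2(N-1)/D}\cdot dnN^2r^2 .
\]
\end{corollary}

For comparison, Eq.~\eqref{eq:MK} has storage cost less than $dnN^2r^2$.

\begin{proof}
We first check that merging at least $K$ consecutive modes gives jointly injective cores for generic summands. This is a Zariski open condition, so one example suffices. The case $n\ge Nr^2$ is clear.

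Otherwise, let $\Delta$ be a tuple of $N$ diagonal $r\times r$ matrices with $Nr$ distinct diagonal entries in total. Let $P$ be the tuple whose components are all the cyclic shift matrix. Take the first slice of every core to be the identity. As second slices, take $\Delta,\Delta^2,\Delta^4,\ldots$ in the first $\lceil\log_2(Nr)\rceil$ modes, and $P,P^2,P^4,\ldots$ in the next $\lceil\log_2r\rceil$ modes. The products of slices then include $\Delta^iP^l$ for all $0\le i<Nr$ and $0\le l<r$. These span $(\F^{r\times r})^N$.

Choose a set $J$ of $D$ bonds that cuts the ring into arcs of at least $K$ modes. After merging each arc, Thm.~\ref{thm:main} applies to the ranks $R_k$ with $k\in J$. Let the smallest of them be $R_{k_0}=\mu r$, and let $k_0$ take the role of bond $0$. With $z_k=Nr/R_k$, we claim that
\begin{equation}\label{eq:product}
\prod_{k\in J}z_k\le e^{N-1}.
\end{equation}
If $\mu\ge N$, then every $z_k$ is at most $1$. If $1\le\mu\le N$, then $z\le e^{z-1}$ and Eq.~\eqref{eq:main} bound the product by $(N/\mu)e^{\mu-1}$. This is increasing in $\mu$, and so at most $e^{N-1}$. If $\mu<1$, then Eq.~\eqref{eq:main} with $|I|=1$ gives $z_k\le\mu$ for $k\ne k_0$, and the product is at most $N\le e^{N-1}$.

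Multiply Eq.~\eqref{eq:product} over the $d$ cyclic shifts of $J$. Every bond occurs $D$ times, so the geometric mean of $R_0,\ldots,R_{d-1}$ is at least $Nre^{-(N-1)/D}$. The inequality of arithmetic and geometric means, applied to $n\sum_kR_{k-1}R_k$, finishes the proof.
\end{proof}

\subsection{The subrank of matrix multiplication}
Let $Q(R_0,\ldots,R_{d-1})$ be the largest $N$ such that $\sum_{j=1}^Ne_j^{\otimes d}$ has a representation of TR-rank $R$. This is the subrank of the multilinear form $\Tr(X_1\cdots X_d)$, with $X_k\in\F^{R_{k-1}\times R_k}$. For $d=3$, that form is the matrix multiplication tensor.

\begin{corollary}\label{cor:subrank}
The following hold over every field.
\begin{enumerate}
\item For $d$ bonds of size $n$, we have $Q(n,\ldots,n)\le n+n(n-1)/(d-1)$, with equality if $n=d$. In particular, $Q(n,n,n)\le n(n+1)/2$ and $Q(3,3,3)=6$.
\item If $N^*$ is the largest real $N$ with $\sum_{k=1}^{d-1}(\psi(R_k/N)-1)\le R_0-1$, then
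\[
N^*-d\cdot R_0!\le Q(R_0,\ldots,R_{d-1})\le N^*.
\]
\item We have $\kappa_mn-3\cdot m!\le Q(m,n,n)\le\kappa_mn$, where $\kappa_m=\frac{m+1}2$ for odd $m$ and $\kappa_m=\frac{m(m+2)}{2(m+1)}$ for even $m$.
\end{enumerate}
\end{corollary}

\begin{proof}
The summands $e_j^{\otimes d}$ are jointly injective, with all ranks equal to $1$. Part (1) is Cor.~\ref{cor:equal}, and part (2) is Thm.~\ref{thm:TT}. For part (3), solve $\psi(n/N^*)=(m+1)/2$ using Eq.~\eqref{eq:psi}.
\end{proof}

Table~\ref{table:subrank} compares the upper bound in part (3) with the border subrank.

\begin{table}[ht]
\caption{Subrank and border subrank of $n\times n$ matrix multiplication. Bold entries are exact values of the subrank; the value for $n=2$ is due to B\"urgisser \cite{burgisser}.}\label{table:subrank}
\begin{tabular}{c|ccccc}
\hline
$n$&2&3&4&5&6\\
\hline
Border subrank $\lceil3n^2/4\rceil$&3&7&12&19&27\\
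Upper bound $\lfloor\kappa_nn\rfloor$ on the subrank&\textbf{2}&\textbf{6}&9&15&20\\
\hline
\end{tabular}
\end{table}

\begin{remark}\label{rem:border}
Thm.~\ref{thm:main} fails for limits of representations, by a standard weighting argument \cite{strassen,vc}. Let $\F=\mathbb R$, $d\ge3$ and $N=m\nu$. Index the summands by integer pairs $(x,y)$ with $0\le x<\nu$ and $0\le y<m$. Put $\chi_0=y$ and $\chi_k=x+ky$ for $1\le k\le d-1$. A closed sequence has $y_d=y_1$, and
\[
\sum_{k=2}^{d-1}(y_k-y_1)^2=\bigl(2y_1(x_1+y_1)+(d-2)y_1^2\bigr)+\sum_{k=2}^{d-1}y_k^2-2y_d\bigl(x_d+(d-1)y_d\bigr).
\]
The left hand side vanishes only for constant sequences, while the right hand side is a sum of one term for each core. Multiply each block in Alg.~\ref{alg:add} by $\varepsilon$ raised to its term. As $\varepsilon\to0$, the represented tensor tends to the sum. The ranks are $R_0=mr_0$ and $R_k\le(\nu+k(m-1))r_k$, so for large $\nu$ all the factors $s_k$ approach $m$ together. Consequently, Thm.~\ref{thm:main} cannot be derived from polynomial equations for the TR-format, such as the minors of unfolding matrices.
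\end{remark}

\section{Conclusions}
For exact representations of jointly injective sums, enlarging the shared bond by a factor $m$ provides a budget of $m-1$, and compressing another bond by a factor $s$ uses up $s-1$ of it. Block constructions attain this bound for all integer factors when $m!$ divides the number of summands. For sums of tensor trains they are optimal for all factors, up to a number of summands that depends only on the order and the end rank.

Several questions remain. For $r_0>1$ and non-integer factors, the bound in Eq.~\eqref{eq:main} and the mixtures in Sec.~\ref{sec:TT} differ by the gap between $1/x$ and $\psi(x)$. In particular, we have not shown that Eq.~\eqref{eq:MK} has exactly the least storage cost for two summands. The construction in Lemma~\ref{lem:perm} uses many summands, so stronger bounds may hold when all ranks are equal and $N$ is much larger than $d$. For example, our results do not decide whether $Q(n,n,n)=o(n^2)$, as the theorem of Ruzsa and Szemer\'edi \cite{rs} gives for labellings. Finally, Remark~\ref{rem:border} shows that a version of Thm.~\ref{thm:main} for approximate addition would have to involve the accuracy or the norms of the cores.

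\end{document}
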